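# Logothete: Robust Distributed Learning with the Exact Quasi-Validation Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A server can resist a Byzantine majority if it holds a *quasi-validation set*: $S$ trusted samples whose distribution is within KL-divergence $\kappa$ of the true one. For convex losses bounded by $B$, Pan et al. (USENIX Security 2020) state that learning then converges at the speed of the $h$ benign workers, down to an error floor of $B\sqrt{2\kappa}$.

We determine the best floor that can be guaranteed without restricting the Byzantine ratio. For every $\kappa$ it equals $B\Phi(\kappa)$, where $\Phi$ is an explicit function with $\Phi(\kappa)\le\sqrt{\kappa/2}$. Our defense, *Logothete*, attains this floor and keeps the $1/\sqrt{ht}$ rate over $t$ rounds. With $n$ workers, the finite size of the trusted set costs $O(B\sqrt{\ln(en/h)/S})$, whatever the dimension, diameter or Lipschitz constant. We prove that this term, which the earlier bound omits, is necessary. The speedup also survives when the benign set changes periodically and only one unknown worker is never compromised.

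The exact floor is reached in polynomial time. The full speedup uses an exhaustive search on the server.

> A logothete was an official who audited the accounts of the Byzantine empire. Ours audits rarely and at random.

## 1 Introduction

In distributed learning, a server trains a model from gradients submitted by $n$ workers. A fraction $\beta$ of them may be *Byzantine* and submit anything. Robust aggregation handles $\beta<1/2$ [2, 4, 21]. Beyond that point the attackers can imitate a benign group that holds different data, so the server needs evidence of its own [5, 7, 20].

Such evidence is usually scarce and drawn from a slightly wrong distribution. Pan et al. [15] model it as a quasi-validation (QV) set of $S$ samples from a distribution $P$ with $\mathrm{KL}(P\|\mathcal D)\le\kappa$, where $\mathcal D$ is the true distribution. Their main theorem bounds the excess loss of their defense, GAA, after $t$ rounds by

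$$\frac{2RM}{\sqrt{(1-\beta)nt}}+\frac{S\eta R^2}{t}+B\sqrt{2\kappa}+O(e^{-t}).\tag{1}$$

Here $R$ is the diameter of the parameter space, $M$ bounds the gradients, $\eta$ is the smoothness constant and $B$ bounds the loss.

Two issues remain. First, the floor $B\sqrt{2\kappa}$ is the standard guarantee for minimizing the loss under $P$, and a server might do better. Second, (1) charges nothing for the sampling error of the QV set, and we show that it therefore cannot hold as stated. Later analyses that keep the speedup ask the trusted data to approximate the whole gradient or loss, or draw new trusted samples in every round [14, 18].

**Our Work.** Logothete uses the same protocol as GAA: one broadcast model and one gradient per worker in each round. For $t\ge S/(1-\beta)$, its expected excess loss is at most

$$\frac{2RM}{\sqrt{(1-\beta)nt}}+\frac{S\eta R^2}{t}+B\Phi(\kappa)+O\!\left(B\sqrt{\frac{\ln(e/(1-\beta))}{S}}\right),\qquad \Phi(\kappa)\le\sqrt{\kappa/2}.$$

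Like GAA, it maintains a credit for each worker. Its reward is a convex function of the worker's advantage on a QV sample, which makes the server hedge against distribution shift.

**Contributions.**

- We reduce the floor of (1) by a factor of at least two and keep its first two terms (§4.4.1).
- We obtain the same speedup when the benign set moves. The corresponding theorem of [15] has only the rate of a single worker (§4.4.2).
- We prove that $B\Phi(\kappa)$ is the exact worst-case floor for every $\kappa$. For each $\beta\ge1/2$ we also determine the minimax error up to absolute constants, after an explicit burn-in (§4.4.3).

## 2 Background and Preliminaries

**Gradient-based Distributed Learning.** Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter at most $R$. For every sample $z$, the loss $f(\cdot,z)$ is convex and differentiable, with $0\le f\le B$ and $\|\nabla f\|\le M$ on $\Theta$. The objective $F(\theta)=\mathbb E_{z\sim\mathcal D}f(\theta,z)$ has an $\eta$-Lipschitz gradient and a minimizer $\theta^*\in\Theta$.

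In each round the server broadcasts some $\theta\in\Theta$. Every worker draws an independent $z\sim\mathcal D$ and computes its *clean gradient* $\nabla f(\theta,z)$.

**Truncated Models.** The linear model given by a gradient can vary by $RM$ over $\Theta$, although the loss varies by at most $B$. We therefore truncate it, in the spirit of Asi and Duchi [3].

**Definition 1** (Truncated Model). *For $V\in\mathbb R^d$, let*
$$\varphi_V(u)=\max\Big\{0,\ B+\langle V,u\rangle-\max_{u'\in\Theta}\langle V,u'\rangle\Big\}.$$

This function is convex and maps $\Theta$ into $[0,B]$. At every point, $V$ or $0$ is a subgradient.

**The Floor Function.** The following quantity will be the price of distribution shift.

**Definition 2** (Floor). *Set $\Phi(0)=0$. For $\kappa>0$, with the convention $0^0=1$, let*
$$\Phi(\kappa)=\min_{\rho\ge1}\ \max_{0\le\zeta\le1}\ \Big[\rho-e^{-\kappa}(\rho+1-\zeta)^{\zeta}(\rho-\zeta)^{1-\zeta}\Big].\tag{2}$$

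**Proposition 1.** *For all $\kappa\ge0$, we have $\Phi(\kappa)<1$ and $\frac12\sqrt{1-e^{-2\kappa}}\le\Phi(\kappa)\le\sqrt{\kappa/2}$.*

All proofs are in Appendix A.

## 3 Security Settings

### 3.1 Threat Model

The adversary knows the problem and the defense. It sees all clean gradients up to and including the current round. It also sees everything the server has done, including the QV samples already used. It then replaces some clean gradients by arbitrary vectors. It cannot see future samples, future random choices of the server, or unused QV samples.

The $t$ rounds are divided into $Q$ *periods* of $p$ rounds each. A worker is *benign in a period* if none of its gradients is replaced during that period. We consider two cases.

- **Fixed ratio.** A fixed, unknown set of $h=(1-\beta)n$ workers is never compromised, and we take $p=t$. The other workers may attack or behave well as they please.
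- **Fluctuating ratio.** Each period has at least $h$ benign workers. The adversary decides adaptively who they are.

Throughout, we write $k=n/h$ and $\mu=\min\{h,k\}$.

### 3.2 Previous Defenses

Table 1 summarizes the closest guarantees. Their assumptions and error measures differ. In particular, [2, 13, 14] do not assume bounded losses.

**Table 1:** Guarantees against Byzantine workers.

| Defense | Ratio | Gain from more workers | Error due to the trusted data |
|---|---|---|---|
| ByzantineSGD [2] | $\beta<1/2$ | up to $n\approx\beta^{-2}$ | no trusted data |
| Semi-verified GD [13] | $\beta<1$ | none in the stated rate | order $\sqrt{k/S}$ in parameter distance, with $P=\mathcal D$ |
| AutoBant [14] | $\beta<1$ | linear | validation gradient error plus gradient dissimilarity |
| GAA [15], as stated | $\beta<1$ | linear, for a fixed ratio | $B\sqrt{2\kappa}$ |
| Logothete | $\beta<1$ | linear | $B\Phi(\kappa)+O(B\sqrt{\ln(ek)/S})$ |

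**ByzantineSGD** [2] has stochastic error $\tilde O(RM/\sqrt{nt}+\beta RM/\sqrt t)$ and needs a benign majority.

**Semi-verified GD** [13] uses trusted gradients only in a low-dimensional subspace. Its dimension-free guarantee assumes strong convexity, light-tailed gradients and $n\gtrsim kd$ workers.

**AutoBant** [14] and **MeritFed** [18] choose aggregation weights by minimizing a validation loss. They cover non-convex problems and obtain linear speedup. Their bounds include, respectively, the error of the validation gradient and the per-round error of the weights under the true loss.

**GAA** [15] rewards the decrease of the QV loss. For a fluctuating ratio, its stated bound has $(2RM+M)/\sqrt t$ in place of the first term of (1).

We know of no earlier result that identifies the optimal floor in this model, or that obtains linear speedup in it with $S$ independent of $R$, $M$, $d$ and $t$.

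## 4 Defense with Logothete

### 4.1 Overview

**4.1.1 Security Assumptions.** We keep the four assumptions of [15], in the following form.

**Assumption 1.** The server runs the defense faithfully and keeps unused QV samples secret.

**Assumption 2.** A fixed, unknown set $H_0$ of $h_0$ workers is never compromised, where $1\le h_0\le h$. For a fixed ratio, $h_0=h$.

**Assumption 3.** The workers' samples are independent draws from $\mathcal D$.

**Assumption 4.** The QV set consists of $S$ independent draws from $P$, where $\mathrm{KL}(P\|\mathcal D)\le\kappa$.

The server knows $\Theta,f,R,M,B,\kappa,h,h_0,p$ and $t$.

**4.1.2 Defender's Goals.** The server outputs $\hat\theta\in\Theta$ and aims to minimize the excess loss $\mathcal E=\mathbb EF(\hat\theta)-F(\theta^*)$.

**4.1.3 Methodology Overview.** The server simulates one online learner for every guess of who is benign (*Step 1*). The correct guess learns at the speed of $h$ workers. For a fixed ratio there are at most $e^{h\ln(ek)}$ guesses, too many to compare on a small QV set, so the server first uses the workers' own reports to narrow them down. It merges the learners into fewer candidates (*Step 2*), builds a short list, and assigns one nominee to each worker (*Step 3*). Random audits then set the workers' credits (*Step 4*), and the model moves toward the credit-weighted nominee (*Step 5*).

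### 4.2 From Gradients to Nominees

Fix an integer $m$ with $1\le m\le p/9$. Cut each period into *stages* of $9m$ rounds and ignore leftover rounds. The number of stages is
$$K=Q\lfloor p/(9m)\rfloor\ge t/(18m).$$
Throughout stage $j$ the server broadcasts $\theta_j$. A stage has four consecutive blocks, of $6m$, $m$, $m$ and $m$ rounds.

For a set $A$ of workers, let $a^{(b)}_A(u)$ be the mean of $\varphi_V(u)$ over their reports $V$ in block $b$ of the current stage. We write $a_i^{(b)}$ when $A=\{i\}$. Put

$$\omega_j=\frac{2j}{K(K+1)},\qquad \Omega=\sum_{j=1}^K\omega_j^2\le\frac4{3K},\qquad N=6mh,$$
$$r=\lceil h/3\rceil,\qquad s=\lceil r^2/n\rceil,\qquad \Lambda=\ln(9ek^2),\qquad J=Qh\ln(ek)+Ks\Lambda.$$

**Step 1: Simulation.** A *schedule* $\pi$ assigns a set of $h$ workers to each period. Let $\Pi$ be the set of schedules. Each schedule keeps a point $y$, which starts at $\theta_1$ and is carried across stages.

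In block 1 of stage $j$, the schedule reads the $N$ reports of its workers, ordered by round and then by worker. For each report $V$ it updates
$$y\leftarrow\mathrm{proj}_\Theta\big(y-\lambda_1\omega_j\,\partial\varphi_V(y)\big),\qquad\lambda_1=\frac R{M\sqrt{N\Omega}},$$
where $\partial\varphi_V(y)\in\{0,V\}$ is a subgradient. Let $x_j^\pi$ be the mean of the $N$ points at which these subgradients were taken.

**Step 2: Merging.** Let $q_1$ be uniform on $\Pi$, and let $\lambda_2=(4/B)\sqrt{Jsm/\Omega}$. For each set $A$ of $s$ workers, define
$$q_j^A(\pi)=\frac{q_j(\pi)\exp\big(-\lambda_2\omega_j a_A^{(2)}(x_j^\pi)\big)}{Z_j^A},\qquad v_j^A=\sum_\pi q_j^A(\pi)\,x_j^\pi,$$
where $Z_j^A$ normalizes $q_j^A$. The points $v_j^A$ are the *candidates*. Let $q_{j+1}$ be the average of $q_j^A$ over all $\binom ns$ sets $A$.

**Step 3: Nomination.** Start with all workers unmarked and an empty list. While at least $r$ workers are unmarked, choose a candidate $v$ and a set $W$ of $r$ unmarked workers that jointly minimize $\max_{i\in W}a_i^{(3)}(v)$. Add $v$ to the list and mark $W$. Afterwards, the *nominee* $u_{j,i}$ of worker $i$ is a minimizer of $a_i^{(4)}$ over the list.

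### 4.3 Learning the Credits

For $\kappa>0$, let $\rho$ attain the minimum in (2) and put $c=\rho-\Phi(\kappa)$. The *reward* for an advantage $X\in[-1,1)$ is

$$G(X)=c\left(\kappa+\ln\frac{c}{\rho-X}\right).\tag{3}$$

For $\kappa=0$, set $G(X)=X$. Let $\Lambda_0=\ln(en/h_0)$ and $\nu=\sqrt{\Lambda_0/S}$.

**Step 4: Audits.** The credit vector $\alpha$ starts uniform on the workers and is carried across stages. Once the nominees of stage $j$ are fixed, the server runs $jS$ *slots*, which need no communication. Each slot is audited independently with probability $1/(K(K+1))$. An audit takes an unused QV sample $z$ and computes

$$\ell_i=\frac{\varphi_{\nabla f(\theta_j,z)}(u_{j,i})}B,\qquad X_i=\sum_{i'}\alpha_{i'}\ell_{i'}-\ell_i.\tag{4}$$

It then multiplies each $\alpha_i$ by $e^{\nu G(X_i)}$ and normalizes. Credits stay positive, so $X_i\le1-\alpha_i<1$.

> **Algorithm 1: Logothete**
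>
> Choose any $\theta_1\in\Theta$. For $j=1,\dots,K$:
>
> - Broadcast $\theta_j$ for $9m$ rounds and compute the nominees (*Steps 1–3*).
> - Run the $jS$ slots (*Step 4*). If an audit finds no unused sample, stop and output $\theta_1$.
> - Let $\bar u_j$ be the mean over these slots of $\sum_i\alpha_iu_{j,i}$, with $\alpha$ taken at the start of each slot.
> - Set $\theta_{j+1}=\theta_j+\frac2{j+1}(\bar u_j-\theta_j)$ (*Step 5*).
>
> Output $\hat\theta=\theta_{K+1}$.

### 4.4 Analytical Results

Unless stated otherwise, take $m=\lfloor\min\{S,p\}/36\rfloor$. If this is zero, the bounds below exceed $B$ and any output satisfies them.

**4.4.1 Robustness with a Fixed Byzantine Ratio.**

**Theorem 1.** *For every fixed ratio $\beta<1$, with $k=1/(1-\beta)$, Algorithm 1 satisfies*
$$\mathcal E\le\frac{2RM}{\sqrt{(1-\beta)nt}}+\frac{S\eta R^2}t+B\Phi(\kappa)+120B\sqrt{\ln(ek)\Big(\frac1S+\frac\mu t\Big)}.$$

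**Corollary 1.** *With $m=\lfloor\sqrt t\rfloor$ instead,*
$$\limsup_{t\to\infty}\mathcal E\le B\Phi(\kappa)+6B\sqrt{\ln(ek)/S}.$$

Thus $O((B/\varepsilon)^2\ln(ek))$ trusted samples suffice to come within $\varepsilon$ of the floor. Training on trusted data alone needs order $(RM/\varepsilon)^2$ samples in the worst case. The ratio $(RM/B)^2$ can be as large as the dimension even for affine losses, as the instances in Appendix A.5 show.

**4.4.2 Robustness with a Fluctuating Byzantine Ratio.**

**Theorem 2.** *Suppose that every period of $p$ rounds has at least $h$ benign workers, and that $h_0\ge1$ workers are never compromised. Then Algorithm 1 satisfies*
$$\mathcal E\le\frac{2RM}{\sqrt{ht}}+\frac{S\eta R^2}t+B\Phi(\kappa)+120B\sqrt{\frac{\ln(en/h_0)}S+\frac{\mu\ln(ek)}p}.$$

**Corollary 2.** *Suppose that one worker is never compromised and the others change roles arbitrarily. With $h=h_0=1$ and $p=t$,*
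$$\mathcal E\le\frac{2RM}{\sqrt t}+\frac{S\eta R^2}t+B\Phi(\kappa)+120B\sqrt{\ln(en)\Big(\frac1S+\frac1t\Big)}.$$
*In this case the algorithm runs in polynomial time, given projection onto $\Theta$ and linear optimization over $\Theta$.*

In Theorem 2, periods of length $p\ge\mu S$ already make the last term of order $B\sqrt{\ln(en/h_0)/S}$. This length does not grow with $t$, and all workers but one may be compromised at some point.

**4.4.3 Optimality.**

**Theorem 3.** *Fix the ratio $\beta$, and let $B\le RM$. For every defense and every $t$ and $S$, each of the following holds on some instance with affine losses.*

1. *$\mathcal E\ge(1-1/d)\,B\Phi(\kappa)$, for any integer $d$ with $2\le d\le\min\{k,(RM/B)^2/2\}$.*
2. *$\mathcal E\ge\frac B2\sqrt{1-e^{-2\kappa}}$, if $\beta\ge1/2$.*
3. *$\mathcal E\ge\frac1{17}\min\{B,\ B\sqrt{(\ln k)/S},\ RM/\sqrt S\}$ with $P=\mathcal D$, if $\beta\ge1/2$.*
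4. *$\mathcal E\ge\frac1{17}\min\{B,\ RM/\sqrt{ht+S}\}$ with $P=\mathcal D$.*

Let $\mathcal E^*$ denote the minimax excess loss for a fixed ratio, with the dimension unrestricted.

**Corollary 3.** *For every $\kappa\ge0$,*
$$\sup_{n,h,R,M,\eta}\ \lim_{S\to\infty}\lim_{t\to\infty}\mathcal E^*=B\Phi(\kappa).$$
*Moreover, if $\beta\ge1/2$, $B\le RM$ and $t\ge S\max\{\mu,\sqrt S\,\eta R^2/B\}$, then up to absolute constants*
$$\mathcal E^*\asymp\min\left\{B,\ B\sqrt\kappa+\min\Big\{\frac{RM}{\sqrt S},\ \frac{RM}{\sqrt{ht}}+B\sqrt{\frac{\ln k}S}\Big\}\right\}.$$

By part 2 and Proposition 1, the floor is asymptotic to $B\sqrt{\kappa/2}$ as $\kappa\to0$ for every $\beta\ge1/2$.

Part 3 shows why (1) needs another term. When $\kappa=0$ and $S$ is fixed, (1) tends to zero as $t$ grows, while the lower bound does not. An appendix of [15] also uses $S$ for the workers' batch size. This does not affect the conclusion, since parts 1–3 hold for any batch size.

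## 5 Discussion

**On the Reward.** The factor of two in the floor requires hedging. In the instance behind Theorem 3(2), all parameters have the same loss under $P$. A minimizer of that loss may therefore have excess loss $B\sqrt{1-e^{-2\kappa}}\approx B\sqrt{2\kappa}$.

The reward (3) needs an upper bound $\kappa$. If none is known, one can use $G(X)=X$. Pinsker's inequality then replaces Lemma 2(b), and Theorems 1 and 2 hold with $\sqrt{2\,\mathrm{KL}(P\|\mathcal D)}$ in place of $\Phi(\kappa)$.

**On the Assumptions.** We require convexity and boundedness for each sample's loss, and smoothness only for $F$. Each QV sample is used at most once and may be disclosed afterwards.

**Limitations and Future Directions.** Step 1 keeps $\binom nh^Q$ learners. The full speedup is thus a statement about samples and rounds, and achieving it efficiently remains open. Our bounds hold in expectation, and the constant 120 is not optimized. We do not claim that the smoothness term or the factor $\mu$ is optimal. The floor is exact in the worst case over $\beta$. For a particular $\beta\ge1/2$, it is determined only to the precision of Theorem 3(1)–(2).

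## 6 More Related Work

**Learning with Untrusted Participants.** Zeno [20], FLTrust [5] and ByGARS [17] also score workers on trusted data. LiD-FL [12] outputs a list of models instead. Charikar, Steinhardt and Valiant [7] introduced semi-verified learning and observed that logarithmically many trusted samples can select from a list. Learning from untrusted batches or sources is studied in [10, 11, 16].

**Techniques from Other Contexts.** Step 1 uses online gradient descent [22], Step 2 uses exponential weights, and Step 5 is a Frank–Wolfe step [9]. The random audits adapt label-efficient prediction [6]. Weight updates that are nonlinear in the instantaneous regret appear in [8].

Minimizing worst-case excess loss under distribution shift is studied by Agarwal and Zhang [1]. For fixed $\zeta$, the expression in (2) is an instance of the known dual formula for a worst-case mean over a KL ball [19]. What we add is the outer game over $\zeta$, its identification with the Byzantine floor, and a credit rule that attains its value.

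## 7 Conclusion

When the Byzantine ratio is unrestricted, a quasi-validation set at divergence $\kappa$ costs exactly $B\Phi(\kappa)$, at most half the previously stated floor. Logothete approaches this floor with the leading rate of the benign workers. The number of trusted samples it needs grows only logarithmically in the inverse benign fraction.

## A Proofs

We say that $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$. We use the following standard facts.

- A centered variable in an interval of length $b$ has proxy $b^2/4$ (Hoeffding). Conditional proxies add along a martingale.
- The expected maximum of at most $e^J$ variables with proxy $v$ is at most $\sqrt{2vJ}$.
- Total variation satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker).
- For bounded $Y>0$, $\mathbb E_P\ln Y\le\mathrm{KL}(P\|\mathcal D)+\ln\mathbb E_{\mathcal D}Y$ (Donsker–Varadhan).

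### A.1 The Floor and the Reward

Write $g_\rho(x)=x\ln(\rho+1-x)+(1-x)\ln(\rho-x)$. The objective in (2) is then $\Gamma(\rho,x)=\rho-e^{g_\rho(x)-\kappa}$.

**Lemma 1.** *Let $\kappa>0$. The minimum in (2) is attained, $0<\Phi<1$, and $g_\rho\ge\kappa+\ln c$ on $[0,1]$. Moreover, there are $\zeta\in(0,1)$ and a probability vector $(w_1,w_0,w_*)$ with $w_1,w_0>0$ such that*

$$\zeta\ln\frac\zeta{w_1}+(1-\zeta)\ln\frac{1-\zeta}{w_0}=\kappa,\qquad w_1(\zeta-1)+w_0\zeta+w_*=\Phi.\tag{5}$$

*Proof.* The function $\Gamma$ is continuous. It is convex in $\rho$, because weighted geometric means are concave. With $u=\rho-x$ and $0<x<1$, differentiation gives
$$u^2(u+1)^2g_\rho''(x)=u^2+2u-(1-x)(2u+1).$$
This is nonnegative because $1-x\le\min\{1,u\}$. Hence $\Gamma$ is concave in $x$.

By the AM–GM inequality, $e^{g_\rho(x)}\le\rho$, with equality exactly when $x\in\{0,1\}$. So $\Gamma(\rho,x)\ge\rho(1-e^{-\kappa})$, whereas $\Gamma(1,x)<1$. We may therefore restrict $\rho$ to a compact interval. The minimum is attained and $0<\Phi<1$.

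By the minimax theorem, the minimizer $\rho$ belongs to a saddle point $(\rho,\zeta)$. Here $\zeta$ minimizes $g_\rho$, so $\zeta\in(0,1)$ and $g_\rho(\zeta)=\kappa+\ln c$. Set
$$w_1=\frac{c\zeta}{\rho+1-\zeta},\qquad w_0=\frac{c(1-\zeta)}{\rho-\zeta},\qquad w_*=1-w_1-w_0=\partial_\rho\Gamma(\rho,\zeta).$$
Optimality of $\rho$ gives $w_*\ge0$ and $w_*(\rho-1)=0$. The first identity in (5) is $g_\rho(\zeta)-\ln c=\kappa$. The second follows by subtracting
$$w_1(\rho+1-\zeta)+w_0(\rho-\zeta)+w_*(\rho-1)=c$$
from $\rho$. ∎

*Proof of Proposition 1.* Let $\kappa>0$. By Cauchy–Schwarz, every $\rho\ge1$ satisfies
$$e^{-\kappa}\sqrt{\rho^2-1/4}+\tfrac12\sqrt{1-e^{-2\kappa}}\le\rho.$$
Taking $\zeta=1/2$ in (2) gives the lower bound.

For the upper bound, use Lemma 1 and put $w=w_0+w_1$ and $\delta=\zeta-w_1/w$. By (5), $1-\Phi=w(1-\delta)$, so $\delta\le\Phi$. By (5) and Pinsker's inequality,
$$\kappa\ge2\delta^2-\ln w=2\delta^2+\ln(1-\delta)-\ln(1-\Phi)\ge2\Phi^2.$$
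The last step holds because $-\ln(1-x)-2x^2$ has derivative $(1-2x)^2/(1-x)\ge0$ for $x<1$. ∎

**Lemma 2.** *(a) Let $\alpha$ be a positive probability vector and $\ell\in[0,1]^n$. Put $\bar\ell=\sum_i\alpha_i\ell_i$ and $X_i=\bar\ell-\ell_i$. For $0\le\nu\le1/3$,*
$$\ln\sum_i\alpha_ie^{\nu G(X_i)}\le2\nu^2.$$

*(b) Every measurable $X(z)\in[-1,1)$ satisfies $\mathbb E_{\mathcal D}X\le\Phi(\kappa)+\mathbb E_PG(X)$.*

*Proof.* For $\kappa=0$, part (a) follows from Hoeffding's lemma and part (b) from $P=\mathcal D$. Let $\kappa>0$, so that $0<c<\rho$.

(a) Write $\mathbb E_\alpha$ for averaging over $i\sim\alpha$. Concavity of $y\mapsto\ln(\rho-\bar\ell+y)$ on $[0,1]$ gives
$$\mathbb E_\alpha\ln(\rho-X_i)\ge g_\rho(\bar\ell)\ge\kappa+\ln c.$$
Thus $\mathbb E_\alpha G(X_i)\le0$.

The variable $Y_i=-c\ln(1-X_i/\rho)$ differs from $G(X_i)$ by a constant. If $X_i\le0$, then $-1\le Y_i\le0$. If $X_i>0$, then $0<Y_i\le-\ln(1-X_i)$ by Bernoulli's inequality.

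The $X_i$ have mean zero and differ from one another by at most 1. If some $X_i\ge x$, then all are at least $x-1$, so $0\ge\Pr_\alpha(X_i\ge x)+x-1$. Hence $\Pr_\alpha(Y_i\ge y)\le e^{-y}$ for $y>0$. Treating the negative and positive parts of $Y_i$ separately,
$$\mathbb E_\alpha[e^{\nu Y_i}-1-\nu Y_i]\le\frac{\nu^2}2+\int_0^\infty(e^{\nu y}-1-\nu y)e^{-y}\,dy=\frac{\nu^2}2+\frac{\nu^2}{1-\nu}\le2\nu^2.$$
So $\ln\mathbb E_\alpha e^{\nu Y_i}\le\nu\mathbb E_\alpha Y_i+2\nu^2$. Shifting by the constant proves (a).

(b) By Donsker–Varadhan and $\ln y\le y-1$,
$$\mathbb E_P\ln\frac{\rho-X}c\le\kappa+\frac{\rho-\mathbb E_{\mathcal D}X}c-1.$$
Multiply by $c$ and rearrange, using $\rho-c=\Phi$. ∎

### A.2 Reduction to Truncated Models

Define $L_j(u)=\mathbb E_{z\sim\mathcal D}\,\varphi_{\nabla f(\theta_j,z)}(u)$. This function is convex and is determined before stage $j$ begins.

**Lemma 3.** *On every completed run,*
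$$F(\theta_{K+1})-F(\theta^*)\le\sum_j\omega_j[L_j(\bar u_j)-L_j(\theta^*)]+\frac{2\eta R^2}{K+1}.$$

*Proof.* Let $V=\nabla f(\theta,z)$ and $b=\max_{u'\in\Theta}\langle V,u'-\theta\rangle$. Convexity gives $b\le B-f(\theta,z)$. Therefore $\varphi_V(\theta)=B-b$, and
$$\varphi_V(u)-\varphi_V(\theta)=\max\{\langle V,u-\theta\rangle,\ b-B\}.$$
Both entries of the maximum are at most $f(u,z)-f(\theta,z)$. Taking expectations,

$$\langle\nabla F(\theta_j),u-\theta_j\rangle\le L_j(u)-L_j(\theta_j)\le F(u)-F(\theta_j).\tag{6}$$

Put $e_j=F(\theta_j)-F(\theta^*)$, $\delta_j=L_j(\bar u_j)-L_j(\theta^*)$ and $\gamma_j=2/(j+1)$. Apply smoothness, then the left inequality of (6) at $\bar u_j$ and the right inequality at $\theta^*$. This gives
$$e_{j+1}\le(1-\gamma_j)e_j+\gamma_j\delta_j+\gamma_j^2\eta R^2/2.$$
Hence $\frac{j(j+1)}2e_{j+1}\le\frac{j(j-1)}2e_j+j\delta_j+\eta R^2$. Summing over $j$ proves the claim. ∎

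### A.3 Quality of the Nominees

We first analyze an ideal run with an unlimited supply of QV samples. It agrees with the real run until the latter stops, and from then on we let the adversary stop attacking. Section A.4 accounts for the difference.

The definitions in §4.2 give

$$s\le r\le h,\qquad \frac hs\le9\mu,\qquad\binom ns\le e^{s\Lambda},\qquad|\Pi|\binom ns^K\le e^J.\tag{7}$$

Let $\pi^*$ be the first schedule, in some fixed order, that selects only benign workers in every period. It may depend on the whole run. Let $\tilde a_A^{(b)}$ denote $a_A^{(b)}$ computed from clean gradients. For a fixed set $A$ and a point $u$ determined before block $b\ge2$, the variable $L_j(u)-\tilde a_A^{(b)}(u)$ has conditional proxy $B^2/(4|A|m)$.

**Lemma 4.** *The benign schedule satisfies*
$$\mathbb E\sum_j\omega_j[L_j(x_j^{\pi^*})-L_j(\theta^*)]\le RM\sqrt{\frac\Omega N}+B\sqrt{\frac{J\Omega}{3sm}}.$$

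*Proof.* For each fixed $\pi$, consider a copy of Step 1 that reads clean gradients. For $\pi^*$, this copy coincides with the actual computation. A step from $y$ to $y'$ in stage $j$ satisfies
$$\|y'-\theta^*\|^2\le\|y-\theta^*\|^2-2\lambda_1\omega_j[\varphi_V(y)-\varphi_V(\theta^*)]+\lambda_1^2\omega_j^2M^2.$$
Summing over all steps gives
$$\sum_{\text{steps}}\frac{\omega_j}N[\varphi_V(y)-\varphi_V(\theta^*)]\le\frac{R^2}{2\lambda_1N}+\frac{\lambda_1M^2\Omega}2=RM\sqrt{\frac\Omega N}.$$

Within each round, reveal the clean gradients in worker order, and then the adversary's moves. In the clean copy, $y$ is determined before $V$ is revealed. Replacing $\varphi_V$ by $L_j$ in the last sum therefore adds a martingale whose increments lie in intervals of length $2B\omega_j/N$. Its proxy is $B^2\Omega/N$.

The expected maximum of these martingales over $\pi$ is at most $B\sqrt{2J\Omega/N}\le B\sqrt{J\Omega/(3sm)}$. Convexity of $L_j$ finishes the proof. ∎

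**Lemma 5.** *The candidates satisfy*
$$\mathbb E\sum_j\omega_j\Big[\min_AL_j(v_j^A)-L_j(x_j^{\pi^*})\Big]\le\Big(1+\frac1{\sqrt2}\Big)B\sqrt{\frac{J\Omega}{sm}}.$$

*Proof.* Write $\lambda=\lambda_2$ and $\xi_j(A,\pi)=L_j(x_j^\pi)-\tilde a_A^{(2)}(x_j^\pi)$. Let $A_j$ consist of the first $s$ workers that $\pi^*$ selects in stage $j$. Their reports are clean.

We have $q_{j+1}\ge q_j^{A_j}/\binom ns$ and $q_{K+1}(\pi^*)\le1$. Together with (7), this gives

$$-\sum_j\ln Z_j^{A_j}\le J+\lambda\sum_j\omega_j\big[L_j(x_j^{\pi^*})-\xi_j(A_j,\pi^*)\big].\tag{8}$$

For each of the at most $e^J$ fixed choices of $(\pi,A_1,\dots,A_K)$, the sum $-\sum_j\omega_j\xi_j(A_j,\pi)$ has proxy $B^2\Omega/(4sm)$. Its expectation at our random choice is therefore at most $B\sqrt{J\Omega/(2sm)}$.

By convexity of $L_j$ and Jensen's inequality,

$$\lambda\omega_jL_j(v_j^{A_j})\le\ln\sum_\pi q_j^{A_j}(\pi)e^{\lambda\omega_jL_j(x_j^\pi)}\le-\ln Z_j^{A_j}+\ln\sum_A\sum_\pi q_j(\pi)e^{\lambda\omega_j\xi_j(A,\pi)}.\tag{9}$$

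Both $q_j$ and the points $x_j^\pi$ are determined before block 2. So the last logarithm has expectation at most $s\Lambda+\lambda^2\omega_j^2B^2/(8sm)$.

Sum (9) over $j$, apply (8), and divide by $\lambda$. The quantity in the lemma is at most
$$\frac{2J}\lambda+\frac{\lambda B^2\Omega}{8sm}+B\sqrt{\frac{J\Omega}{2sm}}.$$
Substituting $\lambda_2$ gives the claim. ∎

**Lemma 6.** *For every stage $j$ and every $i\in H_0$,*
$$\mathbb EL_j(u_{j,i})\le\mathbb E\min_AL_j(v_j^A)+\tfrac52B\sqrt{\Lambda/m}.$$

*Proof.* Let $\Delta_+$ and $\Delta_-$ be the maxima of $L_j(v)-\tilde a^{(3)}_A(v)$ and of its negative, over all candidates $v$ and all sets $A$ of size $s$. The candidates are determined before block 3, and there are at most $e^{2s\Lambda}$ pairs. Hence $\mathbb E\Delta_\pm\le B\sqrt{\Lambda/m}$.

Let $H$ be a set of $h$ workers benign in this stage, and note that $h\ge3r-2$. Call a pass of the loop in Step 3 *early* if it starts with at least $2r-1$ members of $H$ unmarked. The first pass is early, and after the last early pass at most $2r-2$ members are unmarked. So the early passes mark at least $r$ members of $H$.

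There are at most $n/r$ passes. Some early pass therefore marks at least $\lceil r^2/n\rceil=s$ members of $H$. Let $A$ consist of $s$ of them, and let $v$ be the candidate listed in that pass.

Let $v'$ be a candidate that minimizes $L_j$. Consider the values at $v'$ that the members of $H$ unmarked at the start of this pass reported in block 3. The objective of the pass is at most the $r$-th smallest of these values. There are at least $2r-1$ values and $s\le r$, so this is at most the mean of the $s$ largest. Let $A'$ be the corresponding $s$ workers. Then
$$L_j(v)-\Delta_+\le a^{(3)}_A(v)\le a^{(3)}_{A'}(v')\le L_j(v')+\Delta_-.$$
In expectation, the best listed point thus loses at most $2B\sqrt{\Lambda/m}$ against $v'$.

The list has at most $n/r\le3k$ entries and is determined before block 4. Worker $i\in H_0$ reports clean gradients. Minimizing $a_i^{(4)}$ over the list therefore loses a further
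$$\mathbb E\max_{v\text{ listed}}\big(L_j(v)-a_i^{(4)}(v)\big)\le B\sqrt{\frac{\ln(3k)}{2m}}\le\frac B2\sqrt{\frac\Lambda m}$$
at most. ∎

### A.4 Audits and the Upper Bounds

**Lemma 7.** *If $\nu\le1/3$, the ideal run satisfies*
$$\mathbb E\sum_j\omega_j\Big[L_j(\bar u_j)-\frac1{h_0}\sum_{i\in H_0}L_j(u_{j,i})\Big]\le B\Phi(\kappa)+4B\sqrt{\Lambda_0/S}.$$

*Proof.* The number $T$ of audits is binomial with mean $S/2$. Multiplying the normalizing constants of the updates and using Lemma 2(a),
$$\frac1n\sum_i\exp\Big(\nu\sum_{\text{audits}}G(X_i)\Big)\le e^{2\nu^2T}.$$
Keep only the terms with $i\in H_0$ and apply Jensen's inequality:

$$\frac1{h_0}\sum_{i\in H_0}\sum_{\text{audits}}G(X_i)\le\frac{\Lambda_0}\nu+2\nu T.\tag{10}$$

In every slot, audited or not, (4) defines $X_i$ as a function of $z$ that is determined by the past. The audit decision and the next QV sample are independent of that past and of each other. Also, $G$ is bounded below, so the expectations exist.

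The expected left side of (10) is therefore $S/2$ times the average of $\mathbb E[\mathbb E_PG(X_i)]$ over all slots and all $i\in H_0$. This average is at most $2\Lambda_0/(\nu S)+2\nu=4\nu$. By Lemma 2(b), the same average of $\mathbb E[\mathbb E_{\mathcal D}X_i]$ is at most $\Phi+4\nu$.

In a slot of stage $j$,
$$B\,\mathbb E_{\mathcal D}X_i=\sum_{i'}\alpha_{i'}L_j(u_{j,i'})-L_j(u_{j,i}).$$
Stage $j$ contains a fraction $\omega_j$ of all slots. Convexity of $L_j$ now gives the claim. ∎

*Proof of Theorems 1 and 2.* We first show that, for every $1\le m\le p/9$,

$$\mathcal E\le\frac{2RM}{\sqrt{ht}}+\frac{36m\eta R^2}t+B\Phi(\kappa)+B\left(6\sqrt{\frac{\Lambda_0}S}+5.2\sqrt{\frac\Lambda m}+34\sqrt{\frac{\mu\ln(ek)}p}\right).\tag{11}$$

If $\nu>1/3$, the right side exceeds $B$, so assume $\nu\le1/3$. By Chebyshev's inequality, $\Pr(T>S)\le2/S$. The real run therefore costs at most $2B/S\le2B\sqrt{\Lambda_0/S}$ more than the ideal run.

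For the ideal run, add the bounds of Lemmas 4–7 and insert the result in Lemma 3. Since $K\ge t/(18m)$ and $\Omega\le4/(3K)$,
$$RM\sqrt{\frac\Omega N}\le\frac{2RM}{\sqrt{ht}},\qquad\frac{2\eta R^2}{K+1}\le\frac{36m\eta R^2}t.$$
The terms containing $J$ sum to at most $2.64B\sqrt{J/(smK)}$. By (7),
$$\frac J{smK}\le\frac\Lambda m+\frac{162\,\mu\ln(ek)}p.$$
These estimates prove (11).

Now take $m=\lfloor\min\{S,p\}/36\rfloor\ge1$, and put $\varepsilon^2=\Lambda_0/S+\mu\ln(ek)/p$. We have $36m\le S$, $m\ge\min\{S,p\}/72$, $\Lambda\le3.2\ln(ek)$ and $\ln(ek)\le\Lambda_0$. Hence $5.2\sqrt{\Lambda/m}\le79\varepsilon$, and the bracket in (11) is at most $119\varepsilon$. This proves Theorem 2. Theorem 1 is the case $p=t$, $h_0=h$. ∎

*Proof of Corollaries 1 and 2.* For Corollary 1, take $p=t$, $h_0=h$ and $m=\lfloor\sqrt t\rfloor$ in (11), and let $t\to\infty$. The bound in Corollary 2 is a case of Theorem 2. There $Q=r=s=1$, so the algorithm has $n$ schedules, $n$ candidates per stage and at most $St^2$ slots. ∎

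### A.5 Lower Bounds

Parts 1–3 of Theorem 3 use the following *imitation attack*. Given at most $k$ distributions, assign to each a separate group of $h$ workers. Every group reports gradients of fresh samples from its own distribution, and any remaining workers report zero. Any one of the groups could be the benign one, and the workers behave identically in all these cases. Only the QV set can carry information about which distribution is true.

*Proof of Theorem 3(1).* Assume $\kappa>0$, and take $\zeta,w_1,w_0,w_*$ from Lemma 1. Let
$$\Theta=\Big\{\theta\in\mathbb R^d_{\ge0}:\sum_i\theta_i=\frac R{\sqrt2}\Big\},\qquad f(\theta,z)=\frac{\sqrt2B}R\langle\theta,z\rangle,\qquad z\in\{0,1\}^d.$$
The diameter is $R$, the losses lie in $[0,B]$, and the gradients have norm at most $\sqrt{2d}\,B/R\le M$.

Under $P$, let the coordinates of $z$ be independent Bernoulli$(\zeta)$ variables. Define $\mathcal D_i$ as the following mixture.

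- With probability $w_1$, draw from $P$ conditioned on $z_i=1$.
- With probability $w_0$, draw from $P$ conditioned on $z_i=0$.
- With probability $w_*$, set $z_i=0$ and all other coordinates to 1.

The ratio $\mathcal D_i(z)/P(z)$ is at least $w_1/\zeta$ when $z_i=1$, and at least $w_0/(1-\zeta)$ otherwise. By (5), $\mathrm{KL}(P\|\mathcal D_i)\le\kappa$, and $\mathbb E_{\mathcal D_i}[z_{i'}-z_i]=\Phi$ for all $i'\ne i$. The excess loss of $\theta$ under $\mathcal D_i$ is thus $B\Phi\cdot(1-\sqrt2\theta_i/R)$.

Under the imitation attack, the output has the same law for every $i$. Averaging over $i$ gives $(1-1/d)B\Phi$. ∎

For the remaining parts, let $\Theta=[0,B/M]^d$ with $d\le(RM/B)^2$. A sample is a pair $(I,y)\in\{1,\dots,d\}\times\{0,1\}$. Its loss is $|M\theta_I-By|$, which is affine on $\Theta$.

For $\sigma\in\{0,1\}^d$, let $\mathcal D_\sigma$ draw $I$ uniformly and set $y=\sigma_I$ with probability $(1+\delta)/2$. The excess loss under $\mathcal D_\sigma$ is

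$$\frac\delta d\sum_{I=1}^d|M\theta_I-B\sigma_I|.\tag{12}$$

*Proof of Theorem 3(2).* Take $d=1$ and $\delta=\sqrt{1-e^{-2\kappa}}$, and let $y$ be uniform under $P$. For both values of $\sigma$,
$$\mathrm{KL}(P\|\mathcal D_\sigma)=-\tfrac12\ln(1-\delta^2)=\kappa.$$
Under the imitation attack, the law of the output does not depend on $\sigma$. The two values of (12) sum to $\delta B$, so one of them has expectation at least $\delta B/2$. ∎

*Proof of Theorem 3(3)–(4).* We use Assouad's argument with $P=\mathcal D_\sigma$. Suppose the server's view depends on $\sigma$ only through $U$ independent samples from $\mathcal D_\sigma$. Take $\delta=\frac13\min\{1,\sqrt{d/U}\}$.

Flipping one bit of $\sigma$ changes the law of these samples by a KL-divergence of
$$\frac Ud\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{3U\delta^2}d\le\frac13,$$
and hence by a total variation below $1/2$. For two vectors $\sigma$ that differ only at $I$, the two expectations of $|M\hat\theta_I-B\sigma_I|$ therefore sum to at least $B/2$. Averaging (12) over $\sigma$ shows that some $\sigma$ has
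$$\mathcal E\ge\frac{\delta B}4=\frac B{12}\min\{1,\sqrt{d/U}\}.$$

For part 3, take $d=\min\{\lfloor\log_2k\rfloor,\lfloor(RM/B)^2\rfloor\}$, so that $d\ge\frac12\min\{\ln k,(RM/B)^2\}$. The adversary imitates all $2^d$ distributions, and $U=S$.

For part 4, take $d=\lfloor(RM/B)^2\rfloor\ge\frac12(RM/B)^2$. The Byzantine workers report zero, and $U=ht+S$.

Both claims follow because $12\sqrt2<17$. ∎

*Proof of Corollary 3.* The limits exist because $\mathcal E^*$ is nonincreasing in $t$ and $S$. Corollary 1 bounds them by $B\Phi(\kappa)$. Theorem 3(1) approaches this value as $d\to\infty$, which proves the first claim.

For the second claim, the condition on $t$ makes the second and fourth terms of Theorem 1 both $O(B\sqrt{(\ln k)/S})$. Alternatively, the server can run projected stochastic gradient descent on the QV set alone. Its excess loss under $P$ is at most $RM/\sqrt S$, so by Pinsker's inequality its excess loss under $\mathcal D$ is at most $RM/\sqrt S+B\sqrt{2\kappa}$. The better of the two defenses, together with $\mathcal E\le B$, gives the upper bound.

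The largest of the bounds in Theorem 3(2)–(4) gives the matching lower bound, since $ht\ge S$ and $\sqrt{1-e^{-2\kappa}}\asymp\min\{1,\sqrt\kappa\}$. ∎
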